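\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian elimination benefits from random pivoting mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination (GE) with complete pivoting always pivots on the largest entry, and its worst-case growth factor on $n\times n$ matrices is $n^{\Theta(\log n)}$. Any smaller pivot can be viewed as a mistake, and the known growth bounds deteriorate when mistakes are made. We show that random mistakes improve the worst case. Suppose that each pivot is drawn with probability proportional to its square, as in randomly pivoted LU. Then, for every real $n\times n$ matrix, the growth factor in exact arithmetic is at most $n^{O(\log n/\log\log n)}$ with probability at least $1-1/n$. The bound also holds if the sampling probabilities are only correct up to a constant factor, and if occasional pivots are chosen by an adversary from the entries within a factor $n^2$ of the largest. The proof shows that the random pivots are distributed much like a volume sample.
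\end{abstract}

\section{Introduction}
Gaussian elimination (GE) is used both to solve linear systems and, when stopped early, to build low rank approximations~\cite{Bebendorf,TT}. In either case it starts from a real $m\times n$ matrix $A^{(0)}=A$ and, at step $t$, picks a nonzero entry $p_t=A^{(t-1)}_{i_t,j_t}$ and forms the residual
\begin{equation}\label{eq:GE}
 A^{(t)}=A^{(t-1)}-A^{(t-1)}_{:,j_t}A^{(t-1)}_{i_t,:}\big/p_t .
\end{equation}
The entry $p_t$ is the pivot. The numerical stability of GE is governed by how large the residuals become, and this depends on the pivots.

The traditional safe choice is complete pivoting, which takes an entry of largest magnitude. Wilkinson~\cite{Wilkinson} proved that it amplifies the entries of an $n\times n$ matrix by at most $n^{O(\log n)}$. For a long time this was thought to be a large overestimate, but Shah and Urschel~\cite{SU} have recently shown that the worst case is $n^{\Theta(\log n)}$. They also showed that a pivot order with polynomial growth always exists. On their worst-case matrices, therefore, it is the greedy choice that causes the growth.

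Finding the largest entry is expensive, so low rank codes settle for a large one. Townsend~\cite{Townsend} called this complete pivoting with mistakes, and showed that the influence of a mistake on Wilkinson's bound fades as GE continues. In that analysis mistakes are harmless at best. Here we ask whether mistakes that are made blindly, using nothing but the sizes of the current entries, can be better than no mistakes.

We consider randomly pivoted LU (RPLU), proposed for low rank approximation by Gilles and Wilber~\cite{GW}. It draws each pivot with probability proportional to the square of the entry, and may well pick an entry that is $n$ times smaller than the largest. Gilles and Wilber proved convergence when the singular values decay rapidly. Divan and Gilles~\cite{DG} bounded the smallest of the first $k$ residuals, and allowed the sampling to be approximate. Growth concerns the largest residual, and for this Townsend's theorem gives RPLU a bound of the form $n^{O(\log n)}$. Bounds of the same form are given for rook pivoting in~\cite{Foster} and for complete pivoting on a random sketch in~\cite{MG}.

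We prove that, for every real $n\times n$ matrix, the growth factor of RPLU is at most
\[
 n^{O(\log n/\log\log n)}
\]
with probability at least $1-1/n$ (Theorem~\ref{thm:main}). This is smaller than the worst case of complete pivoting by more than any power of $n$. The probability is over the pivots only, and the matrix is neither perturbed nor preprocessed. The result is asymptotic and is for exact arithmetic. We do not know whether the true growth is polynomial.

\section{Growth factors and random pivots}
We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $\sigma_1\geq\sigma_2\geq\cdots$ for singular values. Logarithms are natural. As in~\cite{Townsend}, the intermediate growth factor and the quality of the $t$th pivot are
\[
 \rho_k(A)=\|A^{(k)}\|_{\max}\big/\|A\|_{\max},\qquad \beta_t=|p_t|\big/\|A^{(t-1)}\|_{\max},
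\]
and the growth factor is $\rho(A)=\max_k\rho_k(A)$. For pivots of a fixed quality $\beta$, Townsend's bound is $\rho_k(A)\lesssim k^{\frac12+\log(1/\beta)+\frac14\log k}$. When $\beta=1$, the constant $\frac14$ was lowered in~\cite{BEU}.

Random pivots are more naturally measured against the squared Frobenius norm
\[
 F_t=\|A^{(t)}\|_F^2 .
\]

\begin{definition}[Random step]
Let $0<\gamma\leq1$. Step $t$ of GE is \emph{$\gamma$-random} if, whenever $A^{(t-1)}\neq0$,
\begin{equation}\label{eq:random}
 \Prob\big((i_t,j_t)=(i,j)\mid\text{the first $t-1$ pivots}\big)\leq\gamma^{-1}\big(A^{(t-1)}_{ij}\big)^2\big/F_{t-1}\qquad\text{for all }i,j .
\end{equation}
\end{definition}

This is the approximate sampling condition of~\cite{DG}, and RPLU is the case $\gamma=1$. GE stops when the residual is zero. Throughout, $N$ is an integer with $N\geq\max(m,n,N_0)$, where $N_0$ is a sufficiently large absolute constant, and
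\[
 \ell=\log N,\qquad q=\lceil\sqrt{\ell}\,\rceil .
\]

A \emph{path} of length $k$ on a matrix is a sequence of $k$ pivot positions for which all the pivots are nonzero. Its \emph{weight} is its probability under RPLU,
\[
 w=\prod_{t=1}^k p_t^2\big/F_{t-1}.
\]
When GE is applied to a matrix $S$ other than $A$, the symbols $p_t$ and $F_t$ refer to $S$. If a path on $S$ uses the row set $\I$ and the column set $\J$, then $\prod_tp_t^2=\det(S_{\I,\J})^2$. Its final residual
\[
 R_{\I,\J}=S-S_{:,\J}S_{\I,\J}^{-1}S_{\I,:}
\]
does not depend on the order of the pivots.

We call step $t$ \emph{regular} if $p_t^2\geq N^{-6}F_{t-1}$, and a path regular if all its steps are. Since $F_{t-1}\leq N^2\|A^{(t-1)}\|_{\max}^2$, a step with $\beta_t\geq N^{-2}$ is regular. The rank one term in~\eqref{eq:GE} has Frobenius norm at most $F_{t-1}/|p_t|$, so a regular step satisfies
\begin{equation}\label{eq:onestep}
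 F_t\leq(1+N^3)^2F_{t-1}\leq N^7F_{t-1}.
\end{equation}

\section{Random pivots behave like volume sampling}\label{sec:volume}
Let $S$ be a real $m\times n$ matrix and let $\J$ index $k$ linearly independent columns. By the Cauchy--Binet formula,
\[
 v(\I\mid\J)=\frac{\det(S_{\I,\J})^2}{\det(S_{:,\J}^TS_{:,\J})}
\]
is a probability distribution on the row sets $\I$ of size $k$. It is known as volume sampling~\cite{DRVW}, and it rarely leaves a residual with many large singular values. We want to transfer this property to RPLU.

The obstacle is that the same sets $\I$ and $\J$ can be reached in up to $(k!)^2$ orders. Earlier comparisons of adaptive sampling with determinants count the orders one by one~\cite{DV,DG}, which costs a power of $k$ per step. We cannot afford this. The following lemma reduces the cost to a power of $\log N$ per step.

\begin{lemma}\label{lem:order}
Let $u_1,\ldots,u_k$ be linearly independent real vectors with Gram determinant $V$, and put $\Delta=\log(\prod_i|u_i|^2/V)$. On a finite probability space with a filtration $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_k$, let $i_1,\ldots,i_k$ be a random ordering of $1,\ldots,k$ such that $i_t$ is $\mathcal F_t$-measurable. Set $\pi_t(i)=\Prob(i_t=i\mid\mathcal F_{t-1})$. Let $X_t$ be $\mathcal F_{t-1}$-measurable matrices with
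\[
 \|X_t\|_F\leq1,\qquad X_t^Tu_{i_t}\neq0,\qquad X_t^Tu_{i_s}=0\quad(s<t).
\]
Then
\[
 \E\sum_{t=1}^k\log\frac{|X_t^Tu_{i_t}|^2}{\pi_t(i_t)}\leq\log V+k\log\Big[(2\log k+2)\big(2\log(k+1)+\Delta/k\big)\Big].
\]
\end{lemma}
\begin{proof}
Projecting the columns of $X_t$ onto the span of the $u_i$ and then normalizing can only increase the left side. So we may assume that the $u_i$ lie in $\mathbb R^k$ and that $\|X_t\|_F=1$.

Call $i$ available at time $t$ if $i\notin\{i_1,\ldots,i_{t-1}\}$. For such $i$, write the component of $u_i$ orthogonal to $u_{i_1},\ldots,u_{i_{t-1}}$ as $\sqrt{\delta_t(i)}\,z_{t,i}$ with $|z_{t,i}|=1$. Then $\delta_t(i)$ is nonincreasing in $t$, and $\prod_t\delta_t(i_t)=V$. Define
\[
 H_0(i)=\frac1{k|u_i|^2},\qquad H_t(i)=H_0(i)+\sum_{s=1}^t\frac{\pi_s(i)}{\delta_s(i)} .
\]
Note that $H_t(i)$ is $\mathcal F_{t-1}$-measurable. We bound $H_t(i_t)$, on average, from above and from below.

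For the upper bound, let
\[
 Y_s=z_{s,i_s}z_{s,i_s}^T,\qquad \bar Y_s=\E[Y_s\mid\mathcal F_{s-1}]=\sum_i\pi_s(i)z_{s,i}z_{s,i}^T,\qquad W_t=\sum_{s<t}\big(\tfrac12\bar Y_s-Y_s\big).
\]
Since $Y_s$ is an orthogonal projector,
\[
 \log\E[e^{-Y_s}\mid\mathcal F_{s-1}]=\log\big(I-(1-e^{-1})\bar Y_s\big)\preceq-\tfrac12\bar Y_s .
\]
We use Tropp's consequence of Lieb's concavity theorem~\cite[Cor.~3.3]{Tropp}: if $M$ is a fixed symmetric matrix and $Z$ is a random symmetric matrix, then $\E\tr e^{M+Z}\leq\tr\exp(M+\log\E e^Z)$. Apply it conditionally on $\mathcal F_{s-1}$, with $M=W_s+\frac12\bar Y_s$ and $Z=-Y_s$. As the trace exponential is monotone, we get $\E\tr e^{W_{s+1}}\leq\E\tr e^{W_s}$. Hence $\E\tr e^{W_t}\leq k$, and Jensen's inequality gives $\E\lambda_{\max}(W_t)\leq\log k$.

For $s<t$ we have $X_t^TY_sX_t=0$, and therefore
\[
 \E\sum_{s<t}\tr(X_t^T\bar Y_sX_t)=2\,\E\tr(X_t^TW_tX_t)\leq2\log k .
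\]
If $i$ is available at time $t$ and $s\leq t$, then $|X_t^Tu_i|^2/\delta_s(i)=|X_t^Tz_{s,i}|^2$. Summing over the available $i$, we find that
\[
 \E\sum_iH_t(i)\,|X_t^Tu_i|^2\leq1+2\log k+1,
\]
where the three terms come from $H_0$, from $s<t$, and from $s=t$. The left side is at least $\E[H_t(i_t)|X_t^Tu_{i_t}|^2/\pi_t(i_t)]$, so Jensen's inequality gives
\begin{equation}\label{eq:upper}
 \E\log\frac{H_t(i_t)\,|X_t^Tu_{i_t}|^2}{\pi_t(i_t)}\leq\log(2\log k+2).
\end{equation}

For the lower bound, let $\tau_i$ be the time at which $i$ is chosen. Conditioning the $t$th term on $\mathcal F_{t-1}$ shows that
\[
 \E\sum_{t=1}^k\frac1{H_t(i_t)\,\delta_t(i_t)}=\E\sum_{i=1}^k\sum_{t=1}^{\tau_i}\frac{H_t(i)-H_{t-1}(i)}{H_t(i)}\leq\E\sum_{i=1}^k\log\frac{H_{\tau_i}(i)}{H_0(i)} .
\]
Since $H_{\tau_i}(i)\leq(k+1)/\delta_{\tau_i}(i)$, the right side is at most $2k\log(k+1)+\Delta$. Jensen's inequality, applied to the expectation and the average over $t$ together, now yields
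\begin{equation}\label{eq:lower}
 \E\sum_{t=1}^k\log\frac1{H_t(i_t)}\leq\log V+k\log\big(2\log(k+1)+\Delta/k\big).
\end{equation}
Summing~\eqref{eq:upper} over $t$ and adding~\eqref{eq:lower} completes the proof.
\end{proof}

We apply Lemma~\ref{lem:order} once to the columns and once to the rows. The sum over orders is turned into an expectation by the chain rule, as in entropy proofs of counting inequalities such as~\cite{Radhakrishnan}.

\begin{lemma}\label{lem:dominate}
Let $\mathcal P$ be a nonempty set of regular paths of length $k$ on $S$, all with row set $\I$ and column set $\J$. Let $\Gamma$ be a positive definite matrix indexed by $\J$, with condition number at most $N$, such that
\begin{equation}\label{eq:Gamma}
 \big\|S^{(t)}_{:,\J}\,\Gamma^{-1/2}\big\|_F^2\leq F_t,\qquad 0\leq t<k,
\end{equation}
along every path in $\mathcal P$. Then
\[
 \sum_{\mathcal P}w\leq(27\ell^2)^{2k}\,\det(\Gamma)\,v(\I\mid\J).
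\]
\end{lemma}
\begin{proof}
Let $Z=\sum_{\mathcal P}w$, and draw a path from $\mathcal P$ with probability $w/Z$. Under this distribution, let $\pi_t$ be the law of $j_t$ given the first $t-1$ pivots, and let $\pi'_t$ be the law of $i_t$ given these pivots and $j_t$. Then $w/Z=\prod_t\pi_t(j_t)\pi_t'(i_t)$. Writing $c_t=S^{(t-1)}_{:,j_t}$ for the pivot column, we obtain
\begin{equation}\label{eq:split}
 \log Z=\E\sum_{t=1}^k\log\frac{|c_t|^2/F_{t-1}}{\pi_t(j_t)}+\E\sum_{t=1}^k\log\frac{p_t^2/|c_t|^2}{\pi'_t(i_t)} .
\end{equation}

For the first sum, use Lemma~\ref{lem:order} with
\[
 u_j=\Gamma^{1/2}e_j\quad(j\in\J),\qquad X_t^T=F_{t-1}^{-1/2}\,S^{(t-1)}_{:,\J}\,\Gamma^{-1/2}.
\]
The vector $X_t^Tu_j$ is column $j$ of $F_{t-1}^{-1/2}S^{(t-1)}$, which is zero if $j$ was chosen earlier, and $\|X_t\|_F\leq1$ by~\eqref{eq:Gamma}. Here $V=\det\Gamma$ and $\Delta\leq k\ell$.

For the second sum, let $\Pi$ be the orthogonal projector onto the range of $S_{:,\J}$. Include $j_t$ in $\mathcal F_{t-1}$, and use Lemma~\ref{lem:order} with
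\[
 u_i=\Pi e_i\quad(i\in\I),\qquad X_t=c_t/|c_t| .
\]
Since $\Pi c_t=c_t$, the number $X_t^Tu_i$ is entry $i$ of $c_t/|c_t|$, which is zero if $i$ was chosen earlier. Here $V=\det\Pi_{\I,\I}=v(\I\mid\J)$. The vectors $c_1,\ldots,c_k$ arise from the columns of $S_{:,\J}$ by a unit triangular transformation. Hadamard's inequality and regularity therefore give $1/V\leq\prod_t|c_t|^2/p_t^2\leq N^{6k}$. As $|u_i|\leq1$, it follows that $\Delta\leq6k\ell$.

Since $k\leq N$, in both cases the bracket in Lemma~\ref{lem:order} is at most $3\ell\cdot9\ell$. The result follows from~\eqref{eq:split}.
\end{proof}

The property of volume sampling that we need is a variant of the calculation in~\cite{DRVW}.

\begin{lemma}\label{lem:volume}
If $\J$ indexes $k$ linearly independent columns of $S$, then
\[
 \sum_{\I}v(\I\mid\J)\det\big(I+R_{\I,\J}^TR_{\I,\J}\big)\leq2^k\prod_{j=1}^n\big(1+2|S_{:,j}|^2\big),
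\]
where the sum is over the sets $\I$ of size $k$ for which $S_{\I,\J}$ is invertible.
\end{lemma}
\begin{proof}
The determinant is the sum of the squares of all minors of $R_{\I,\J}$, including the empty one. Only minors with rows $\I'$ disjoint from $\I$ and columns $\J'$ disjoint from $\J$ contribute, and such a minor equals $\pm\det(S_{\I\cup\I',\J\cup\J'})/\det(S_{\I,\J})$. Fix $\J'$, of size $s$, and sum over $\I$ and $\I'$. Each union $\I\cup\I'$ occurs at most $2^{k+s}$ times. By the Cauchy--Binet formula and the Hadamard--Fischer inequality, the contribution of $\J'$ is at most
\[
 2^{k+s}\,\frac{\det(S_{:,\J\cup\J'}^TS_{:,\J\cup\J'})}{\det(S_{:,\J}^TS_{:,\J})}\leq2^k\prod_{j\in\J'}2|S_{:,j}|^2 .
\]
Now sum over $\J'$.
\end{proof}

It remains to sum over $\J$. The choice $\Gamma=I$ is always allowed, but then this sum costs a factor $\binom nk$, which is too large when $k\ll n$. We do better by noting that a residual that has grown a great deal is close to a matrix of low rank, because it is a low rank update of a much smaller matrix. GE may amplify the small part, but the next lemma implies that it can do so in only a few directions. Related determinant estimates appear in~\cite{DPW,Gilles}.

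\begin{lemma}\label{lem:block}
Suppose that a regular path of length $k$ on $S$ has row set $\I$ and column set $\J$, and that $F_t\geq f^2$ for $0\leq t<k$, where $f>0$. Then
\[
 \sigma_{k-b+1}(S_{\I,\J})\geq fN^{-7k/b},\qquad 1\leq b\leq k .
\]
\end{lemma}
\begin{proof}
With rows and columns in pivot order, $S_{\I,\J}=LDU$, where $L$ and $U$ are unit triangular and $D$ holds the pivots. By regularity, the columns of $L$ and the rows of $U$ have norm at most $N^3$. Thus $\|L\|_2,\|U\|_2\leq N^{7/2}$, and also $\|D^{-1}\|_2\leq N^3/f$. Since $\det L=1$, the product of the $b$ largest singular values of $L^{-1}$ equals the product of the $k-b$ largest singular values of $L$. The same holds for $U$. The product of the $b$ largest singular values is submultiplicative, so
\[
 \sigma_{k-b+1}(S_{\I,\J})^{-b}\leq\prod_{i=1}^b\sigma_i(S_{\I,\J}^{-1})\leq N^{7(k-b)}(N^3/f)^b\leq N^{7k}f^{-b}. \qedhere
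\]
\end{proof}

\begin{proposition}\label{prop:window}
Suppose that $\|S\|_F=1$, and that $S-E$ has rank at most $r$ for some matrix $E$ with $\|E\|_F\leq N^{-q-1}$. Let $k\geq1$, and let $\mathcal Q$ be the set of regular paths of length $k$ on $S$ such that $F_t\geq1$ for $0\leq t<k$. Then
\[
 \sum_{\mathcal Q}w\,\det\big(I+(S^{(k)})^TS^{(k)}\big)\leq\Big(e^{8\sqrt\ell}\,\frac{r+1}k\Big)^k .
\]
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projector onto the row space of $S-E$, and put $K=P+(I-P)/N$. Then $\tr K\leq r+1$, so Hadamard's inequality gives
\begin{equation}\label{eq:sumJ}
 \sum_{|\J|=k}\det K_{\J,\J}\leq\frac{(r+1)^k}{k!}\leq\Big(\frac{e(r+1)}k\Big)^k .
\end{equation}

Fix sets $\I$ and $\J$ that are used by some path in $\mathcal Q$. Let $\mathcal P$ consist of all paths in $\mathcal Q$ that use them, and write $B=S_{\I,\J}$. Let $b$ be the number of singular values of $B^{-1}E_{\I,:}$ that exceed $1/N$. If $b\geq1$, then $\sigma_b(B^{-1})>N^q$, while Lemma~\ref{lem:block} gives $\sigma_b(B^{-1})\leq N^{7k/b}$. Hence $b\leq7k/q$, and so $N^b\leq e^{7k\sqrt\ell}$.

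Let $P'$ be the orthogonal projector onto the span of the range of $P$ and the $b$ corresponding right singular vectors. It depends only on $\I$ and $\J$, and
\[
 S(I-P')=E(I-P'),\qquad \|B^{-1}E_{\I,:}(I-P')\|_2\leq1/N .
\]
Take any path in $\mathcal P$ and any $t<k$. The rows of $S-S^{(t)}$ are combinations of the rows of $S_{\I,:}$, so $S-S^{(t)}=(S-S^{(t)})_{:,\J}\,B^{-1}S_{\I,:}$. Multiplying on the right by $I-P'$ and using $F_t\geq1$, we get
\[
 \|S^{(t)}(I-P')\|_F\leq\|E\|_F+\big(1+\sqrt{F_t}\big)/N\leq3\sqrt{F_t}/N .
\]
With $K'=P'+(I-P')/N$, it follows that $\|S^{(t)}(K')^{-1/2}\|_F^2\leq F_t+9F_t/N\leq2F_t$. As $K'$ is positive definite, every vector $x$ satisfies $x_\J^T(K'_{\J,\J})^{-1}x_\J\leq x^T(K')^{-1}x$. Applying this to the rows of $S^{(t)}$ shows that~\eqref{eq:Gamma} holds with $\Gamma=2K'_{\J,\J}$.

The eigenvalues of $K_{\J,\J}$ and of $K'_{\J,\J}$ lie in $[1/N,1]$, and the two matrices differ by a matrix of rank at most $b$. Therefore $\Gamma$ has condition number at most $N$, and $\det K'_{\J,\J}\leq N^b\det K_{\J,\J}$. Lemma~\ref{lem:dominate} gives
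\[
 \sum_{\mathcal P}w\leq\big(2(27\ell^2)^2e^{7\sqrt\ell}\big)^k\det(K_{\J,\J})\,v(\I\mid\J).
\]
Multiply by $\det(I+R_{\I,\J}^TR_{\I,\J})$ and sum over $\I$ using Lemma~\ref{lem:volume}, whose right side is at most $2^ke^2$. Then sum over $\J$ using~\eqref{eq:sumJ}. The result follows because $4e^3(27\ell^2)^2\leq e^{\sqrt\ell}$ for $N\geq N_0$.
\end{proof}

\section{Gaussian elimination with random pivoting mistakes}
We can now bound the growth. In addition to random steps, we allow a sparse set $T$ of steps at which any pivot of quality at least $N^{-2}$ may be taken. RPLU is the case $T=\emptyset$ and $\gamma=1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. Let $A$ be a nonzero real $m\times n$ matrix and let $N\geq\max(m,n,N_0)$ be an integer. Let $T$ be a set of steps, fixed in advance, any two of which are at least $\sqrt{\log N}$ apart. Perform GE on $A$ in exact arithmetic. Suppose that $\beta_t\geq N^{-2}$ for $t\in T$, and that all other steps are $\gamma$-random with $\gamma\geq e^{-\sqrt{\log N}}$. Then, with probability at least $1-1/N$,
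\begin{equation}\label{eq:main}
 \|A^{(k)}\|_F\leq g_k\min_{0\leq s\leq k}\|A^{(s)}\|_F,\qquad g_k=N^{\,75\log k/\log\log N\,+\,26\sqrt{\log N}},
\end{equation}
for all $1\leq k\leq\operatorname{rank}(A)$. On this event $\rho_k(A)\leq Ng_k$ for all such $k$, and so
\[
 \rho(A)\leq N^{O(\log N/\log\log N)} .
\]
\end{theorem}
\begin{proof}
We first discard two unlikely events and then argue deterministically.

By~\eqref{eq:random}, a $\gamma$-random step fails to be regular with probability at most $\gamma^{-1}N^2N^{-6}\leq N^{-3}$. The steps in $T$ are regular. Thus, except with probability $N^{-2}$, all steps are regular.

Next, fix integers $0\leq a<s<t\leq\operatorname{rank}(A)$ and condition on the first $s$ pivots. Suppose that
\begin{equation}\label{eq:cond1}
 F_a\leq N^{-2q-2}F_s .
\end{equation}
Then Proposition~\ref{prop:window} applies to $S=A^{(s)}/\sqrt{F_s}$, with $E=A^{(a)}/\sqrt{F_s}$ and $r=s-a$. Consider a regular path of length $t-s$ on $S$. At most $1+(t-s)/\sqrt\ell$ of its steps belong to $T$, and each of these contributes a factor of at least $N^{-6}$ to its weight $w$. By~\eqref{eq:random}, the conditional probability that GE follows this path is at most
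\[
 \gamma^{-(t-s)}N^{6+6(t-s)/\sqrt\ell}\,w\leq N^6e^{7(t-s)\sqrt\ell}\,w .
\]
We now use Proposition~\ref{prop:window}, Markov's inequality with a factor $N^5$, and a union bound over at most $N^3$ triples. Except with probability $N^{-2}$, the following holds for all $a<s<t$. If~\eqref{eq:cond1} holds, steps $s+1,\ldots,t$ are regular, and
\begin{equation}\label{eq:cond2}
 F_u\geq F_s,\qquad s\leq u<t,
\end{equation}
then
\begin{equation}\label{eq:good}
 \det\big(I+(A^{(t)})^TA^{(t)}/F_s\big)\leq N^{11}\Big(e^{15\sqrt\ell}\,\frac{s-a+1}{t-s}\Big)^{t-s}.
\end{equation}
The two exceptional events have total probability at most $1/N$. From now on we assume that neither occurs.

Fix $s_0\leq k$ and scale $A$ so that $F_{s_0}=1$. We must show that $\sqrt{F_k}\leq g_k$, so we may assume that $F_k>1$. Let $h_*\geq0$ be the largest integer with $F_k>N^{25h_*}$. For $0\leq h\leq h_*$, let
\[
 t_h=\max\{t:\ s_0\leq t\leq k,\ F_t\leq N^{25h}\},\qquad d_h=k-t_h\geq1 .
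\]
Thus $d_h$ is the number of steps that remain when GE leaves level $h$ for the last time. By~\eqref{eq:onestep},
\begin{equation}\label{eq:levels}
 N^{25h-7}<F_{t_h}\leq N^{25h}<F_u,\qquad t_h<u\leq k .
\end{equation}
In particular, the $t_h$ are strictly increasing.

Let $q\leq h<h_*$ and take $(a,s,t)=(t_{h-q},t_h,t_{h+1})$. Conditions~\eqref{eq:cond1} and~\eqref{eq:cond2} follow from~\eqref{eq:levels}, so~\eqref{eq:good} holds. For $t<u\leq k$, regularity and~\eqref{eq:levels} give
\[
 p_u^2\geq N^{-6}F_{u-1}\geq N^{25(h+1)-13}\geq N^{12}F_s .
\]
The product of these $d_{h+1}$ pivots is, up to sign, a minor of $A^{(t)}$. Hence the left side of~\eqref{eq:good} is at least $N^{12d_{h+1}}\geq N^{11+d_{h+1}}$. On the right side we have $s-a+1\leq d_{h-q}$ and $t-s\leq d_h\leq d_{h-q}$. The function $x\mapsto x(15\sqrt\ell+\log(d_{h-q}/x))$ is increasing on $(0,d_{h-q}]$, so taking logarithms gives
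\begin{equation}\label{eq:recursion}
 d_{h+1}\leq\frac{d_h}{\ell}\Big(15\sqrt\ell+\log\frac{d_{h-q}}{d_h}\Big),\qquad q\leq h<h_* .
\end{equation}

Put $\kappa=\ell^{1/3}$. We claim that
\begin{equation}\label{eq:decay}
 d_{j+2q}\leq\kappa^{-q}d_j\qquad\text{whenever }0\leq j\leq h_*-2q .
\end{equation}
If $d_{h-q}>\kappa^qd_h$ for some $h$ with $j+q\leq h<j+2q$, then~\eqref{eq:decay} holds because the sequence $d_h$ is decreasing. Otherwise, for each of these $q$ values of $h$,~\eqref{eq:recursion} gives
\[
 d_{h+1}/d_h\leq(15\sqrt\ell+q\log\kappa)/\ell\leq1/\kappa,
\]
where the last inequality holds for $N\geq N_0$. This again proves~\eqref{eq:decay}.

Since $d_0\leq k$ and $d_{h_*}\geq1$, we conclude that $q\lfloor h_*/(2q)\rfloor\log\kappa\leq\log k$. Therefore $h_*\leq2q+6\log k/\log\ell$, and for $N\geq N_0$ we have
\[
 \sqrt{F_k}\leq N^{25(h_*+1)/2}\leq N^{75\log k/\log\ell+25q+13}\leq g_k .
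\]
This is~\eqref{eq:main}. The bound on $\rho_k(A)$ follows from $\|A^{(k)}\|_{\max}\leq\|A^{(k)}\|_F$ and $\|A\|_F\leq N\|A\|_{\max}$.
\end{proof}

Like the arguments in~\cite{Wilkinson,Townsend}, the proof compares a product of pivots with an upper bound on a determinant. With Hadamard's inequality as the upper bound, the entries can grow by a power of $N$ each time the number of remaining steps is halved, and there are about $\log N$ halvings. With Proposition~\ref{prop:window}, each such increase divides the number of remaining steps by a power of $\log N$, on average. This is the source of the factor $\log\log N$. We give three illustrations.

\subsubsection*{Example 1}
The exact RPLU distribution involves every entry of the residual. The sketchy pivoting algorithm of~\cite[Sec.~5.2]{DG} instead estimates the row norms from $b\geq3$ fresh Gaussian sketch vectors, samples a row, and then samples an entry in that row. Apart from the work of forming and updating the sketch, it inspects only $O(m+n)$ numbers per pivot when $b$ is fixed. By~\cite[Lem.~5.1]{DG}, its steps satisfy~\eqref{eq:random} with $\gamma=(b-2)/b$. Theorem~\ref{thm:main} therefore applies to it, even with $b=3$.

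\subsubsection*{Example 2}
In low rank approximation, a growth bound turns a bound on the best residual into a bound on the last one. On the event in the proof of Theorem~\ref{thm:main}, all steps are regular. Apply Lemma~\ref{lem:block} with $f=\min_{s<k}\|A^{(s)}\|_F$, and recall that the singular values of a submatrix do not exceed those of $A$. Together with~\eqref{eq:main}, this gives
\[
 \|A^{(k)}\|_F\leq g_kN^{7k/b}\,\sigma_{k-b+1}(A),\qquad 1\leq b\leq k\leq\operatorname{rank}(A).
\]
Take $b=\lceil k\log\log N/\log N\rceil$. Then, for every $k$, the error after $k$ steps is within a factor $N^{O(\log N/\log\log N)}$ of the best error of rank $k-b$.

\subsubsection*{Example 3}
Most singular values grow far less than Theorem~\ref{thm:main} allows. Apply RPLU to an $n\times n$ matrix with $\|A\|_2=1$, and take $N=n\geq N_0$. Lemma~\ref{lem:dominate} with $\Gamma=I$, Lemma~\ref{lem:volume}, and a sum over at most $2^n$ column sets give
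\[
 \sum w\,\det\big(I+(A^{(k)})^TA^{(k)}\big)\leq12^n(27\ell^2)^{2n},
\]
where the sum is over the regular paths of length $k$. By Markov's inequality and a union bound, for all sufficiently large $n$ and with probability at least $1-1/n$,
\begin{equation}\label{eq:bulk}
 \sum_{i=1}^n\log\big(1+\sigma_i(A^{(k)})^2\big)\leq5n\log\log n\qquad\text{for all }k .
\end{equation}
So, for every $c>0$, no residual has more than $5n/(2c)$ singular values above $(\log n)^c$.

\section{Large pivots need not behave like volume sampling}
The results of Section~\ref{sec:volume} depend on the pivots being random, and not merely large. Let $H$ be a Hadamard matrix of order $d$, let $n=2d$, and consider
\[
 A=\begin{pmatrix}I&H\\-H^T&0\end{pmatrix},\qquad \|A\|_2\leq2\sqrt d .
\]
Pivot down the diagonal of the identity block. Each pivot is a largest entry in its row and column, and has quality at least $1/d$. After $d$ steps the nonzero block of the residual is $H^TH=dI$. If $A$ is scaled to have norm $1$, the left side of~\eqref{eq:bulk} is then at least $(n/2)\log(n/8)$. Thus rook pivoting can amplify half of the singular values by a power of $n$. By~\eqref{eq:bulk}, RPLU is unlikely to do this on any matrix.

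A wide gap remains. Every pivot order has growth at least $n$ on a Hadamard matrix of order $n$, and we know of no matrix on which RPLU has superpolynomial growth with constant probability. Removing the logarithmic factors from Lemma~\ref{lem:order} would not close the gap. Even a bound of $O(n)$ in~\eqref{eq:bulk} would allow about $n/\log n$ singular values to grow by a power of $n$. Whether the growth factor of RPLU is polynomial with high probability is open.

\end{document}
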